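\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}

\title{Polyak's Step-Size on Riemannian Manifolds with Lower Bounded Curvature: the Price of an Unknown Initial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the sectional curvature is bounded below by $\kappa<0$, the known guarantees for the subgradient method with Polyak's step-size require a bound on the initial distance $d_0$ to the solution set. We show that some such modification of the Euclidean rule is necessary: on every non-flat Hadamard manifold, every step-size determined by the current optimality gap and subgradient norm cycles on some smooth strongly convex function. We then remove the need to know $d_0$ by dividing Polyak's step by the cube root of a running sum. Among all rules built from Polyak's ratios, this one has the best possible leading constant. Making the ratio smaller than $\epsilon$ costs asymptotically $(1.207\ldots)\sqrt{|\kappa|}\,d_0^3/\epsilon^2$ iterations when $d_0$ is unknown, and $(2/3)\sqrt{|\kappa|}\,d_0^3/\epsilon^2$ when it is known.
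\end{abstract}

\section{Introduction}
We study the choice of step-sizes in the subgradient method for the problem
\begin{equation}\label{eq:P}
\min\{f(p)~:~p\in\M\},
\end{equation}
where $\M$ is a {\it complete Riemannian manifold with sectional curvature at least $\kappa<0$} and $f:\M\to\R$ is a {\it convex function whose infimum $f^*$ is finite and known}. At an iterate $p_k$ with subgradient $s_k$, we call
\begin{equation}\label{eq:rho}
\rho_k:=\frac{f(p_k)-f^*}{\|s_k\|}
\end{equation}
{\it Polyak's ratio}. The distance from $p_0$ to the solution set is denoted by $d_0$.

In Euclidean space, steps of length $\alpha\rho_k$ with any $0<\alpha<2$ solve \eqref{eq:P}, and no further information is needed \cite{Polyak}. The Riemannian subgradient method goes back to \cite{FO}, and Polyak's rule keeps this property under nonnegative curvature \cite{BFM}. Lower bounded curvature was treated in \cite{WLWY,Wang,ZS,FLP}. In particular, Ferreira, Louzeiro and Prudente \cite{FLP} analyzed Polyak's rule under the restriction
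\begin{equation}\label{eq:FLP}
0<\alpha<2\,\frac{\tanh(\sqrt{|\kappa|}\,d_0)}{\sqrt{|\kappa|}\,d_0}.
\end{equation}
Their complexity result comes from a bound on $\sum_k\rho_k^2$, see \cite[Lemma 4]{FLP}, which for the best $\alpha$ and large $d_0$ is asymptotic to $\sqrt{|\kappa|}\,d_0^3$. Criscitiello and Boumal \cite[Appendix A.3]{CB} studied a Polyak step that maintains a decreasing upper bound on the distance to a solution, so it also needs a bound on $d_0$. The order of the resulting complexity bounds is now known to be optimal among deterministic first-order methods \cite{Cris,Wu}. These works leave a question: {\it does a Polyak step-size have to know $d_0$, and what exactly is lost if it does not?}

Our answer has three parts.
\begin{enumerate}
\item[(i)] Apart from its right endpoint, the interval \eqref{eq:FLP} cannot be enlarged, already on the hyperbolic plane (Theorem~\ref{th:interval}). Moreover, a Hadamard manifold admits a globally convergent step-size that depends only on the current gap and subgradient norm if and only if it is flat (Theorem~\ref{th:rigid}).
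\item[(ii)] Remembering one number is enough. With a universal constant $\lambda_*=2.22\ldots$, the step-size $t_k=\rho_k\big(1+3\lambda_*|\kappa|\sum_{j\le k}\rho_j^2\big)^{-1/3}$ gives
$$
\sum_{k=0}^\infty\rho_k^2\le 5d_0^2+c_*\sqrt{|\kappa|}\,d_0^3,\qquad
c_*:=\min_{0<\psi<\pi/2}\frac{e^{3(\pi/2+\psi)\tan\psi}}{12\sin\psi}=1.207\ldots,
$$
and the iterates converge to a solution (Theorems~\ref{th:upper} and \ref{th:conv}).
\item[(iii)] No rule that computes $t_k$ from $\rho_0,\ldots,\rho_k$ without knowing $d_0$ has a leading constant smaller than $c_*$. If $d_0$ is known, the best constant is $2/3$ (Theorem~\ref{th:main}). In this class, not knowing $d_0$ therefore costs exactly the factor $3c_*/2=1.81\ldots$.
\end{enumerate}

There are other ways to dispense with $d_0$. The Riemannian step-sizes of Dodd, Sharrock and Nemeth \cite{DSN} need neither $d_0$ nor $f^*$, and lose logarithmic factors. Restarting the method of \cite{CB} with doubled guesses of $d_0$ is a standard device that loses a constant factor. To our knowledge, the obstruction (i), a Polyak rule of optimal order that uses neither $d_0$ nor restarts, and the exact constant are new.

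Several ingredients are borrowed. Our nonsmooth hard instances have the form introduced in \cite[Appendix A]{CB}. Damping a step by a running sum is the idea of AdaGrad \cite{DHS}. In Euclidean stochastic optimization it has been used with a cube root \cite{CO} and with Polyak's step \cite{JS}. The constant $c_*$ comes from a logarithmic spiral, and the optimality of self-similar strategies against an unknown scale is a classical theme of search theory \cite{Gal}.

Section~\ref{sec:pre} collects the preliminary material. Section~\ref{sec:main} states the algorithm and proves (i), (ii) and (iii), in this order. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Notation and basic concepts}\label{sec:pre}
This section fixes the notation and records three lemmas. For the Riemannian geometry involved, see \cite{Sakai}.

All manifolds are connected, complete and finite-dimensional, with distance $d$ and exponential map $\exp$. A {\it Hadamard manifold} is a simply connected one with nonpositive curvature. On a Hadamard manifold, $\exp_p^{-1}$ is $1$-Lipschitz, the distance to a closed convex set is convex, and $d^2(\cdot,q)$ is smooth and strongly convex.

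A function $f:\M\to\R$ is {\it convex} if it is convex along every geodesic. Its {\it subdifferential} $\partial f(p)$ consists of the $s\in T_p\M$ such that $f(\exp_pv)\ge f(p)+\langle s,v\rangle$ for all $v\in T_p\M$. Convex functions are continuous, and their subdifferentials are nonempty and uniformly bounded on bounded sets; see \cite{Udriste} and \cite[Proposition 2.5]{WLWY}. We write $\Omega^*$ for the solution set of \eqref{eq:P}, so that $d_0=d(p_0,\Omega^*)$.

Multiplying the metric by $|\kappa|$ multiplies distances, step lengths and the ratios \eqref{eq:rho} by $\sqrt{|\kappa|}$, and turns the curvature bound into $-1$. {\it We therefore take $\kappa=-1$ in all proofs.} Put $\zeta(r):=r/\tanh r$ and $\zeta(0):=1$. This function is strictly increasing, and $\zeta(r)\le1+r$.

\begin{lemma}\label{lem:step}
Let $\kappa=-1$, $0\ne s\in\partial f(p)$, $t>0$ and $q\in\M$. Put $r=d(p,q)$, $r_+=d(\exp_p(-ts/\|s\|),q)$ and $\rho=(f(p)-f(q))/\|s\|$. Then $\rho\le r$ and
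\begin{equation}\label{eq:step}
r_+^2\le r^2-2t\rho+\zeta(r)t^2 .
\end{equation}
If $r>0$, then also $\cosh r_+\le\cosh r\cosh t-(\rho/r)\sinh r\sinh t$.
\end{lemma}
\begin{proof}
The case $r=0$ is clear. Otherwise, let $\theta$ be the angle between $-s$ and a minimal geodesic from $p$ to $q$. The subgradient inequality gives $\rho\le r\cos\theta$. By Toponogov's hinge theorem \cite[Chapter IV, Theorem 4.2]{Sakai}, $r_+\le a$, where $a$ is the third side of the hyperbolic triangle with sides $r,t$ and included angle $\theta$. This side satisfies $\cosh a=\cosh r\cosh t-\sinh r\sinh t\cos\theta$. By \cite[Lemma 5]{ZS}, it also satisfies $a^2\le r^2-2tr\cos\theta+\zeta(r)t^2$.
\end{proof}

The next functions, of the type used in \cite{CB}, give equality in $\rho\le r\cos\theta$.

\begin{lemma}\label{lem:hard}
Let $P$ be a closed convex subset of a Hadamard manifold, let $q\in P$ and $A\ge0$, and put $f=d(\cdot,q)+A\,d(\cdot,P)$. Let $p\in P\setminus\{q\}$, and let $v$ be the gradient of $d(\cdot,q)$ at $p$. Suppose that $w\perp v$ is a unit vector with $\langle w,\exp_p^{-1}y\rangle\ge0$ for all $y\in P$. If $0\le\theta<\pi/2$ and $\tan\theta\le A$, then $s:=v-(\tan\theta)w$ belongs to $\partial f(p)$, and
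$$
\frac{f(p)-f^*}{\|s\|}=d(p,q)\cos\theta,\qquad -\frac{s}{\|s\|}=-(\cos\theta)v+(\sin\theta)w .
$$
\end{lemma}
\begin{proof}
For $z\in\M$ and $y\in P$ we have $\langle -w,\exp_p^{-1}z\rangle\le\langle -w,\exp_p^{-1}z-\exp_p^{-1}y\rangle\le d(z,y)$. Hence both $-w$ and $0$ are subgradients of $d(\cdot,P)$ at $p$, and so $s\in\partial f(p)$. The formulas follow from $f^*=f(q)=0$ and $\|s\|=1/\cos\theta$.
\end{proof}

We close the section with the curve that governs both the upper and the lower complexity bound. For $\lambda>1/16$, define $\psi\in(0,\pi/2)$ by $16\lambda\sin^2\psi=1$, and set
\begin{equation}\label{eq:const}
\sigma=\sigma(\lambda):=4\,e^{(\pi/2+\psi)\tan\psi}\sin\psi,\qquad
c(\lambda):=\frac{\lambda^2\sigma^3}{3}=\frac{e^{3(\pi/2+\psi)\tan\psi}}{12\sin\psi}.
\end{equation}

\begin{lemma}\label{lem:spiral}
For $\lambda>1/16$ and $D>0$ there is a continuous function $R_D$ on $[0,\sigma D]$, positive on $[0,\sigma D)$ and zero at $\sigma D$, such that
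\begin{equation}\label{eq:spiral}
R_D(S)^2=D^2+\int_0^SR_D(u)\,du-\lambda S^2 .
\end{equation}
Moreover, $R_D(S)-S/2$ is nonincreasing and $R_D\le De^{2\psi\tan\psi}$.
\end{lemma}
\begin{proof}
Consider the following linear image of a logarithmic spiral:
$$
S=4D\tan\psi\;e^{\xi\tan\psi}\sin\xi,\qquad R=D\,e^{\xi\tan\psi}\,\frac{\cos(\xi-\psi)}{\cos\psi},\qquad 0\le\xi\le\frac\pi2+\psi .
$$
It joins $(S,R)=(0,D)$ to $(\sigma D,0)$, and $R>0$ before the endpoint. Differentiation gives
$$
\frac{dS}{d\xi}=4R\tan\psi,\qquad
\frac{dR}{d\xi}=4\Big(\frac R2-\lambda S\Big)\tan\psi=D\,e^{\xi\tan\psi}\,\frac{\sin(2\psi-\xi)}{\cos^2\psi}.
$$
Thus $R$ is a function $R_D$ of $S$ with $R_D'=1/2-\lambda S/R_D\le 1/2$, which yields \eqref{eq:spiral}. The maximum of $R$ is attained at $\xi=2\psi$.
\end{proof}

\begin{remark}\label{rem:num}
As a function of $\psi$, $\ln c$ is strictly convex and tends to $+\infty$ at both ends of $(0,\pi/2)$. Its minimizer is the root $\psi_*=0.168\ldots$ of $3\tan\psi+3(\pi/2+\psi)/\cos^2\psi=\cot\psi$. The corresponding values are $\lambda_*=2.22\ldots$, $\sigma(\lambda_*)=0.90\ldots$ and $c(\lambda_*)=c_*=1.207\ldots$. Note also that $\sigma(\lambda)\to+\infty$ as $\lambda\downarrow1/16$.
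\end{remark}

\section{Iteration-Complexity of Polyak-Type Step-Sizes}\label{sec:main}
We now state the method and the step-sizes to be compared.

\begin{algorithm}[Subgradient method]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Choose $p_0\in\M$ and put $k=0$.
\item[Step 1.] If $f(p_k)=f^*$, {\bf stop}. Otherwise take any $s_k\in\partial f(p_k)$, determine $t_k>0$, and put $p_{k+1}:=\exp_{p_k}(-t_ks_k/\|s_k\|)$.
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

If the algorithm stops at $p_k$, we put $p_j=p_k$ and $\rho_j=t_j=0$ for $j\ge k$.

\begin{strategy}[Polyak's step-size]\label{st:polyak}
Fix $0<\alpha<2$ and take $t_k=\alpha\rho_k$.
\end{strategy}

\begin{strategy}[Cube-root step-size]\label{st:cube}
Fix $\lambda>0$ and take
\begin{equation}\label{eq:cube}
t_k=\frac{\rho_k}{g_{k+1}},\qquad g_k:=\Big(1+3\lambda|\kappa|\sum_{j<k}\rho_j^2\Big)^{1/3}.
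\end{equation}
\end{strategy}

Both strategies belong to the following class, as do all exogenous step-sizes.

\begin{definition}\label{def}
A {\it Polyak-type strategy} is a sequence $\Phi$ of arbitrary functions $\Phi_k:(0,\infty)^{k+1}\to(0,\infty)$, used as $t_k=\Phi_k(\rho_0,\ldots,\rho_k)$. Its {\it iteration-complexity} $N_\Phi(\bar d,\epsilon)$ is the supremum of the integers $n$ for which some run of Algorithm~\ref{alg} has $\rho_0,\ldots,\rho_{n-1}\ge\epsilon$. Here the runs range over all manifolds with curvature at least $\kappa$, all convex $f$ with $\Omega^*\neq\varnothing$, all $p_0$ with $d_0\le\bar d$, and all choices of subgradients.
\end{definition}

The test $\rho_k<\epsilon$ is unchanged when $f$ is multiplied by a positive constant. If $f$ is Lipschitz continuous with constant $\tau>0$, it implies $f(p_k)-f^*<\tau\epsilon$. Any uniform bound on $\sum_k\rho_k^2$ is a bound on $\epsilon^2N_\Phi$.

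\subsection{Subgradient Method with Memoryless Step-Sizes}
We first determine the exact range of $\alpha$ in Strategy~\ref{st:polyak}.

\begin{theorem}\label{th:interval}
Let $\M$ be a Hadamard manifold with curvature at least $\kappa$ that contains a totally geodesic hyperbolic plane of curvature $\kappa$, and let $\bar d>0$. Strategy~\ref{st:polyak} gives $f(p_k)\to f^*$ for every convex $f$ and every run with $d_0\le\bar d$ if and only if
$$
\alpha\le2\,\frac{\tanh(\sqrt{|\kappa|}\,\bar d)}{\sqrt{|\kappa|}\,\bar d}.
$$
\end{theorem}
\begin{proof}
Suppose that $\alpha\zeta(\bar d)\le2$ and $0<d_0\le \bar d$. Let $q$ be a solution nearest to $p_0$ and $r_k=d(p_k,q)$. By Lemma~\ref{lem:step} and $\tanh(t_0/2)<t_0/2$,
$$
\cosh r_1\le\cosh d_0\,\Big(\cosh t_0-\frac{t_0}2\sinh t_0\Big)<\cosh d_0 .
$$
Hence $\alpha\zeta(r_1)<2$, and we can continue as in \cite{FLP}. By \eqref{eq:step} and induction, $r_{k+1}^2\le r_k^2-\alpha(2-\alpha\zeta(r_1))\rho_k^2$ for $k\ge1$. So $\rho_k\to0$ and $\{s_k\}$ is bounded, whence $f(p_k)\to f^*$.

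Now suppose that $\alpha\zeta(\bar d)>2$. In the given plane take a solid isosceles triangle $P$ with apex $q$, legs of length $\bar d$, and base $[p_0,p_1]$ of length $t\in(0,2\bar d)$. Its base angle $\theta$ satisfies $\cos\theta=\tanh(t/2)/\tanh\bar d$. The quotient $t/(\bar d\cos\theta)$ tends to $2/\zeta(\bar d)$ as $t\to0$ and to $2$ as $t\to2\bar d$, so we can choose $t$ with $t=\alpha\bar d\cos\theta$.

Apply Lemma~\ref{lem:hard} at each base vertex, with $A=\tan\theta$ and with $w$ the unit normal to the adjacent leg that is tangent to the plane and points to the side of $P$. The resulting ratio is $\bar d\cos\theta$, and $-s$ points along the base. The step has length $t$, so the method alternates between $p_0$ and $p_1$, where $f-f^*=\bar d$.
\end{proof}

One might hope to repair Strategy~\ref{st:polyak} by truncating the step, or by using another function of the current data. The next theorem excludes this as soon as a single sectional curvature is negative.

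\begin{theorem}\label{th:rigid}
Let $\M$ be a Hadamard manifold that is not flat, and let $\varphi:(0,\infty)^2\to(0,\infty)$ be any function. There are a $C^\infty$ strongly convex function $f$ and a point $p_0$ such that Algorithm~\ref{alg} with $t_k=\varphi(f(p_k)-f^*,\|s_k\|)$ alternates between two points at which $f=f^*+1$.
\end{theorem}
\begin{proof}
Put $t=\varphi(1,1)$. Choose a point $o$ and orthonormal $u,v\in T_o\M$ spanning a plane of curvature $K<0$. Let $L=\exp_o(\R u)$ and $p_\pm=\exp_o(\pm tv/2)$. The point of $L$ nearest to $p_\pm$ is $o$.

The function $d^2(\cdot,L)/2$ is convex, and it is smooth because the normal exponential map of $L$ is a diffeomorphism. We claim that its Hessian is positive definite at $p_\pm$. Let $\gamma:[0,1]\to\M$ be the geodesic from $o$ to $p_\pm$. By the second variation formula, the value of the Hessian on $(w,w)$ is
$$
\int_0^1\big(\|J'\|^2-\langle \mathrm{R}(J,\gamma')\gamma',J\rangle\big),
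$$
where $\mathrm R$ is the curvature tensor and $J$ is the Jacobi field along $\gamma$ with $J(1)=w$, $J(0)\in\R u$ and $J'(0)\perp u$. Both terms of the integrand are nonnegative. If the integral vanishes, then $J$ is parallel and the integrand at $0$, which equals $-K\|w\|^2t^2/4$, is zero. Thus $w=0$, proving the claim.

Fix an integer $m>t/4$ and put $H=\frac{t}{4m}\big(2d(\cdot,L)/t\big)^{2m}$. Then $H$ is smooth and convex, its Hessian is positive definite at $p_\pm$, and
\begin{equation}\label{eq:H}
H(p_\pm)=\frac t{4m}<1,\qquad\|\grad H(p_\pm)\|=1,\qquad\exp_{p_\pm}\big(-t\grad H(p_\pm)\big)=p_\mp .
\end{equation}
Let $\chi_\pm$ be smooth functions equal to $1$ near $p_\pm$. We choose their supports compact, disjoint from each other and from $L$, and inside the set where the Hessian of $H$ is positive definite. For $D\ge1$ put $q_D=\exp_o(Du)$, $F_D=d^2(\cdot,q_D)/(2D)$ and
$$
E_D(p)=\sum_\pm\chi_\pm(p)\Big(F_D(p_\pm)-\frac D2+\big\langle\grad F_D(p_\pm),\exp_{p_\pm}^{-1}p\big\rangle\Big).
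$$
Since $|d(p_\pm,q_D)-D|\le t/2$, both $F_D(p_\pm)-D/2$ and $\grad F_D(p_\pm)$ are bounded uniformly in $D\ge1$. The Hessian of $E_D$ is therefore bounded uniformly in $D$. Hence there is $\eta_0>0$ such that $H-\eta E_D$ is convex for all $0<\eta\le\eta_0$ and $D\ge1$. Choose such $\eta$ and $D$ with $t/(4m)+\eta D/2=1$, and set
$$
f=H-\eta E_D+\eta F_D .
$$
This function is smooth and strongly convex. It vanishes at $q_D$ together with its gradient, so $f^*=0$. Also $f(p_\pm)=1$ and $\grad f(p_\pm)=\grad H(p_\pm)$. By \eqref{eq:H}, the method started at $p_+$ alternates between $p_+$ and $p_-$.
\end{proof}

A flat Hadamard manifold is a Euclidean space, where $t_k=\rho_k$ converges whenever $\Omega^*\ne\varnothing$ \cite{Polyak}. This proves the characterization of flatness announced in the introduction.

\subsection{Subgradient Method with the Cube-Root Step-Size}
Under Strategy~\ref{st:cube} the distance to a solution may increase at first, so Fej\'er monotonicity is not available. In its place we show that the region under the curve of Lemma~\ref{lem:spiral} is invariant.

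\begin{lemma}\label{lem:trap}
Let $1/16<\lambda\le3$ and $D>0$. Let $\{r_k\},\{\rho_k\},\{g_k\}$ be nonnegative sequences with $g_0\ge1$ and
\begin{equation}\label{eq:rec}
\rho_k\le r_k,\qquad g_{k+1}^3=g_k^3+3\lambda\rho_k^2,\qquad
r_{k+1}^2\le r_k^2+\rho_k^2\,\frac{1+r_k-2g_{k+1}}{g_{k+1}^2}.
\end{equation}
Put $S_k=(g_k-1)/\lambda$. If the inequalities $S_k<\sigma D$ and $r_k\le R_D(S_k)$ hold for $k=0$, then they hold for all $k$.
\end{lemma}
\begin{proof}
Assume that they hold for $k$, and write $R=R_D(S_k)>0$ and $x=g_k$. For $0\le h\le S_{k+1}-S_k$ put
$$
y=x+\lambda h,\qquad a=\frac{y^3-x^3}{3\lambda},\qquad Q(h)=R^2+a\,\frac{1+R-2y}{y^2}.
$$
By \eqref{eq:rec} we have $a\le\rho_k^2\le R^2$ and $r_{k+1}^2\le Q(S_{k+1}-S_k)$. Since $(1+R-2y)/y^2\ge-1/(1+R)$, we get $Q(h)\ge R^3/(1+R)$. Consequently,
\begin{equation}\label{eq:Qlow}
\sqrt{Q(h)}\ge R\,(1+1/R)^{-1/2}>\max\{0,R-1/2\}.
\end{equation}

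Next we prove that
\begin{equation}\label{eq:Qup}
Q(h)\le R^2+h\,(R+3/2-x-y).
\end{equation}
Let $u=\lambda h/y\in[0,1)$ and $z=(1+R)/y$, and put $A=1-2u/3$, $B=1-u/3$ and $C=1-u+u^2/3$. Then $hC=a/y^2\le z^2$. The left side of \eqref{eq:Qup} minus the right side equals
$$
hCy(z-2)-h\big(y(z-2)+\lambda h+1/2\big)=h\big(\lambda h(A-Bz)-1/2\big).
$$
This is nonpositive if $A\le Bz$. If $A>Bz$, we maximize over $z$ and use $A\le B^2$ and $A^2\le C$ to obtain
$$
\lambda h(A-Bz)\le\frac{\lambda z^2(A-Bz)}{C}\le\frac{4\lambda A^3}{27B^2C}\le\frac{4\lambda}{27}<\frac12 .
$$
This proves \eqref{eq:Qup}.

Finally, let $h$ be the largest number in $[0,\min\{S_{k+1},\sigma D\}-S_k]$ such that $R_D\ge R-1/2$ on $[S_k,S_k+h]$. Since $\lambda(2S_k+h)=x+y-2$, formulas \eqref{eq:spiral} and \eqref{eq:Qup} give
$$
R_D(S_k+h)^2\ge R^2+h(R-1/2)-h(x+y-2)\ge Q(h).
$$
By \eqref{eq:Qlow}, $R_D(S_k+h)>\max\{0,R-1/2\}$. Hence $S_k+h<\sigma D$, and the maximality of $h$ forces $S_k+h=S_{k+1}$. Therefore $r_{k+1}^2\le Q(h)\le R_D(S_{k+1})^2$.
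\end{proof}

The complexity bound follows quickly.

\begin{theorem}\label{th:upper}
Let $\Omega^*\ne\varnothing$ and use Strategy~\ref{st:cube} with $1/16<\lambda\le3$. Then
\begin{equation}\label{eq:upper}
\sum_{k=0}^\infty\rho_k^2\le b(\lambda)\,d_0^2+c(\lambda)\sqrt{|\kappa|}\,d_0^3,\qquad
b(\lambda):=\max\{\sigma,3/2\}\,(1+\lambda\sigma).
\end{equation}
For $\lambda=\lambda_*$ we have $b(\lambda_*)<5$, and the iterates stay within distance $1.06\,d_0$ of any solution nearest to $p_0$. If, in addition, $f$ is Lipschitz continuous with constant $\tau$, then for every $N$
\begin{equation}\label{eq:gap}
\min\{f(p_k)-f^*~:~k=0,\ldots,N\}\le\tau d_0\sqrt{\frac{5+c_*\sqrt{|\kappa|}\,d_0}{N+1}} .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $d_0>0$. Let $q$ be a solution nearest to $p_0$ and $r_k=d(p_k,q)$. Lemma~\ref{lem:step} and \eqref{eq:cube} give \eqref{eq:rec} with $g_0=1$. Lemma~\ref{lem:trap} with $D=d_0$ then shows that $g_k<1+\lambda\sigma d_0$ and $r_k\le d_0e^{2\psi\tan\psi}$ for all $k$. Hence
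$$
\sum_k\rho_k^2\le\frac{(1+\lambda\sigma d_0)^3-1}{3\lambda}=\sigma d_0+\lambda\sigma^2d_0^2+c(\lambda)d_0^3,
$$
which implies \eqref{eq:upper} when $d_0\ge1$.

When $d_0<1$, we use $\zeta(1)<4/3$ and $g_{k+1}\ge1$ in \eqref{eq:step}. By induction, $r_{k+1}^2\le r_k^2-2\rho_k^2/(3g_{k+1})$. Summation gives $\sum_k\rho_k^2\le\frac32(1+\lambda\sigma)d_0^2$, so \eqref{eq:upper} holds again.

The numerical values follow from Remark~\ref{rem:num}, and \eqref{eq:gap} follows from $f(p_k)-f^*\le\tau\rho_k$.
\end{proof}

\begin{remark}\label{rem:large}
Strategy~\ref{st:cube} depends only on the product $\lambda|\kappa|$. If $\lambda>3$, then $\lambda\kappa/3$ is also a lower curvature bound, and Theorem~\ref{th:upper} applies with $(3,\lambda\kappa/3)$ in place of $(\lambda,\kappa)$.
\end{remark}

Condition \eqref{eq:FLP} has no meaning when $\Omega^*=\varnothing$. Strategy~\ref{st:cube} covers this case too.

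\begin{theorem}\label{th:conv}
Strategy~\ref{st:cube} with $\lambda>1/16$ gives $\liminf_kf(p_k)=f^*$. If $\Omega^*\ne\varnothing$, then $\{p_k\}$ converges to a point of $\Omega^*$.
\end{theorem}
\begin{proof}
We may assume that the algorithm does not stop and, by Remark~\ref{rem:large}, that $\lambda\le3$.

Suppose that $\liminf_kf(p_k)>f^*$, so that $\inf_kf(p_k)>f^*$. Choose $\eta\in(0,1)$ with $\eta^3\lambda>1/16$. Then choose $q$ with $f(q)$ so close to $f^*$ that $f(p_k)-f(q)\ge\eta(f(p_k)-f^*)$ for all $k$, and put $r_k=d(p_k,q)$. By Lemma~\ref{lem:step}, the sequences $r_k/\eta$, $\rho_k$ and $\eta g_k$ satisfy \eqref{eq:rec} with $\eta^3\lambda$ in place of $\lambda$.

If $g_k\to\infty$, we can apply Lemma~\ref{lem:trap} from an index with $\eta g_k\ge1$, because by \eqref{eq:spiral} its initial condition holds for large $D$. The lemma says that $g_k$ is bounded, which is absurd. Thus $\sum_kt_k^2\le\sum_k\rho_k^2<\infty$. By \eqref{eq:step} we have $1+r_{k+1}^2\le(1+r_k^2)(1+2t_k^2)$, so $\{p_k\}$ and $\{s_k\}$ are bounded. But then $f(p_k)-f^*=\rho_k\|s_k\|\to0$, a contradiction.

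Now let $\Omega^*\ne\varnothing$. By the proof of Theorem~\ref{th:upper}, $\{p_k\}$ is bounded and $\sum_kt_k^2<\infty$. By the first part, $\{p_k\}$ has a cluster point $\bar p\in\Omega^*$. Inequality \eqref{eq:step} gives $d^2(p_{k+1},\bar p)\le d^2(p_k,\bar p)+Ct_k^2$ for a constant $C$. Hence $d(p_k,\bar p)$ converges, and its limit is $0$.
\end{proof}

\subsection{Optimality of the Cube-Root Step-Size}
Throughout this subsection, $\Phi$ is a Polyak-type strategy and $\epsilon>0$ is fixed. The lemmas are stated for $\kappa=-1$. We construct runs in which every ratio equals $\epsilon$, so that the strategy learns nothing about $d_0$. Accordingly, we now write
$$
t_k:=\Phi_k(\epsilon,\ldots,\epsilon),\qquad h_k:=\tanh^2t_k\in(0,1),\qquad S_k:=\sum_{j<k}h_j .
$$
Given $x_0>0$, we define, as long as $x_k>0$,
\begin{equation}\label{eq:x}
x_{k+1}:=x_k+\frac{h_k}2-\frac{\epsilon\sqrt{h_k}}{x_k}.
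\end{equation}

\begin{lemma}\label{lem:inst}
If $x_0,\ldots,x_n$ are positive, then $N_\Phi(x_0+\epsilon+1,\epsilon)\ge n+1$.
\end{lemma}
\begin{proof}
Realize the hyperbolic space $\mathbb H^{n+2}$ as the upper sheet of the hyperboloid in the Minkowski space with basis $e_0,\ldots,e_{n+2}$, where $e_0$ is timelike. Let $q=e_0$, and let $P$ be the closed convex set of points whose coordinates are all nonnegative. Define $r_0>0$ by $\ln\cosh r_0=x_0+\epsilon$, so that $r_0\le x_0+\epsilon+1$. Take
$$
p_0=(\cosh r_0)e_0+(\sinh r_0)e_1,\qquad f=d(\cdot,q)+A\,d(\cdot,P),\qquad A=(r_0+t_0+\cdots+t_n)/\epsilon .
$$
We construct a run in which, for $k\le n$, we have $\rho_k=\epsilon$ and
\begin{equation}\label{eq:ind}
p_k=(\cosh r_k)e_0+(\sinh r_k)u_k,\qquad\ln\cosh r_k\ge x_k+\epsilon,
\end{equation}
where $r_k=d(p_k,q)$ and the unit vector $u_k$ is a nonnegative combination of $e_1,\ldots,e_{k+1}$.

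Suppose that \eqref{eq:ind} holds for $k$ and that the earlier ratios equal $\epsilon$. Then
$$
r_k\ge r_k\tanh r_k\ge\ln\cosh r_k\ge x_k+\epsilon>\epsilon .
$$
Define $\theta\in(0,\pi/2)$ by $\cos\theta=\epsilon/r_k$, and note that $\tan\theta\le r_k/\epsilon\le A$. The gradient of $d(\cdot,q)$ at $p_k$ is $v=(\sinh r_k)e_0+(\cosh r_k)u_k$, and $\exp_{p_k}^{-1}y$ is a nonnegative multiple of $y-\cosh d(p_k,y)\,p_k$. So Lemma~\ref{lem:hard} applies with $w=e_{k+2}$. It provides a subgradient with $\rho_k=\epsilon$, and the next iterate is
$$
p_{k+1}=(\cosh t_k)p_k+(\sinh t_k)\big(-(\cos\theta)v+(\sin\theta)e_{k+2}\big).
$$
The coefficient of $u_k$ in $p_{k+1}$ is $\cosh t_k\cosh r_k\,(\tanh r_k-\epsilon\sqrt{h_k}/r_k)$, which is positive. The coefficient of $e_0$ is
$$
\cosh r_{k+1}=(1-a)\cosh r_k\cosh t_k,\qquad a=\frac{\epsilon\sqrt{h_k}\tanh r_k}{r_k}\le\frac{\epsilon\sqrt{h_k}}{x_k+\epsilon}.
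$$
Now $\ln\cosh t_k=-\frac12\ln(1-h_k)\ge h_k/2$ and $\ln(1-a)\ge-a/(1-a)\ge-\epsilon\sqrt{h_k}/x_k$. Therefore $\ln\cosh r_{k+1}\ge x_{k+1}+\epsilon$, which completes the induction.
\end{proof}

To verify that the $x_k$ are positive, we use a discrete analogue of \eqref{eq:spiral}. Put
$$
W_k:=x_0^2+\sum_{j<k}x_jh_j-2\epsilon\sum_{j<k}\sqrt{h_j}.
$$
If $x_k\ge\sqrt{W_k}>0$, then \eqref{eq:x} gives $x_{k+1}\ge(x_k^2+W_{k+1})/(2x_k)$. By induction and the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:W}
W_0,\ldots,W_k>0\quad\Longrightarrow\quad x_j\ge\sqrt{W_j}>0\ \text{ for all }j\le k .
\end{equation}
The next lemma controls the negative term of $W_k$. It is what allows an arbitrary strategy to be compared with a spiral.

\begin{lemma}\label{lem:avg}
Suppose that, for some $\lambda>0$ and $\beta\ge1$,
\begin{equation}\label{eq:hyp}
3\epsilon^2k\le\lambda^2(S_k+\beta-1)^3\qquad\text{for all }k .
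\end{equation}
Then $2\epsilon\sum_{j<k}\sqrt{h_j}\le\lambda(S_k+\beta)^2$ for all $k$. If \eqref{eq:hyp} holds with $\lambda=1/16$, then $N_\Phi(\bar d,\epsilon)=+\infty$ for all large $\bar d$.
\end{lemma}
\begin{proof}
Define $G=0$ on $[0,\beta)$ and $G=\epsilon/\sqrt{h_j}$ on $[S_j+\beta,S_{j+1}+\beta)$, and put $T(s)=\int_0^sG^2$. On the latter interval, $T(s)\le\epsilon^2(j+1)\le\lambda^2s^3/3$, by \eqref{eq:hyp} and $h_j<1$. For $s=S_k+\beta$, integration by parts gives
$$
\int_0^s\frac{G(u)^2}{u}\,du=\frac{T(s)}s+\int_0^s\frac{T(u)}{u^2}\,du\le\frac{\lambda^2s^2}2 .
$$
Since $\int_0^su\,du=s^2/2$, the Cauchy--Schwarz inequality yields $\epsilon\sum_{j<k}\sqrt{h_j}=\int_0^sG\le\lambda s^2/2$.

Now let $\lambda=1/16$, and put $D=(\beta+1)/4$ and $x_0^2=D^2+\beta^2/16$. We show that $W_k\ge(D+S_k/4)^2$ for all $k$. Suppose that this holds for the indices $j<k$. By \eqref{eq:W} and the inequality $2\sum_{j<k}S_jh_j=S_k^2-\sum_{j<k}h_j^2\ge S_k^2-S_k$,
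$$
W_k\ge x_0^2+DS_k+\frac{S_k^2-S_k}8-\frac{(S_k+\beta)^2}{16}=\Big(D+\frac{S_k}4\Big)^2 .
$$
Thus every $x_k$ is positive, and Lemma~\ref{lem:inst} applies for every $n$.
\end{proof}

We can now prove the main result. In the first formula the strategy is chosen after $\bar d$, and in the second it is chosen before $\bar d$.

\begin{theorem}\label{th:main}
For every $\kappa<0$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\lim_{\bar d\to\infty}\ \inf_\Phi\ \frac{\epsilon^2N_\Phi(\bar d,\epsilon)}{\sqrt{|\kappa|}\,\bar d^{\,3}}=\frac23,
\qquad\qquad
\min_\Phi\ \limsup_{\bar d\to\infty}\ \frac{\epsilon^2N_\Phi(\bar d,\epsilon)}{\sqrt{|\kappa|}\,\bar d^{\,3}}=c_*,
\end{equation}
where $\Phi$ ranges over all Polyak-type strategies. Strategy~\ref{st:cube} with $\lambda=\lambda_*$ attains the minimum for all $\epsilon$ simultaneously.
\end{theorem}
\begin{proof}
We begin with the first formula. For the upper bound we maintain a radius, as in \cite[Appendix A.3]{CB}. Consider the strategy that takes steps of length $\rho_k/(1+D_k)$, where
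$$
D_0=\bar d,\qquad D_{k+1}=\Big(D_k^2-\frac{\min\{\rho_k,D_k\}^2}{1+D_k}\Big)^{1/2}.
$$
Let $q$ be a solution nearest to $p_0$. By Lemma~\ref{lem:step} and induction, $\rho_k\le d(p_k,q)\le D_k$. As in \eqref{eq:Qlow}, $D_{k+1}\ge D_k-1/2$. Hence
$$
\sum_k\rho_k^2=\sum_k(1+D_k)(D_k^2-D_{k+1}^2)\le\int_0^{\bar d}\Big(\frac32+u\Big)2u\,du=\frac32\bar d^{\,2}+\frac23\bar d^{\,3}.
$$
For the lower bound, let $\Phi$ be arbitrary. Minimizing \eqref{eq:x} over $h_k$ gives $x_{k+1}\ge x_k-\epsilon^2/(2x_k^2)$. So $x_k^3>3\epsilon^2/2$ implies $x_{k+1}^3\ge x_k^3-3\epsilon^2/2>0$. It follows that $x_0,\ldots,x_n$ are positive whenever $3\epsilon^2n/2<x_0^3$. By Lemma~\ref{lem:inst}, $\epsilon^2N_\Phi(\bar d,\epsilon)\ge\frac23(\bar d-\epsilon-1)^3$. This proves the first formula.

We turn to the second. Theorem~\ref{th:upper} shows that the upper limit is at most $c_*$ for Strategy~\ref{st:cube} with $\lambda=\lambda_*$. Let $\Phi$ be arbitrary, let $U$ denote its upper limit in \eqref{eq:main}, and put
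$$
\Lambda:=\limsup_{k\to\infty}\big(3\epsilon^2k/S_k^3\big)^{1/2}\in[0,+\infty].
$$
For each $\lambda>\Lambda$, condition \eqref{eq:hyp} holds with some $\beta\ge 1$. We show that $U\ge c_*$ in three cases.

{\it Case 1: $\Lambda<1/16$.} Lemma~\ref{lem:avg} gives $U=+\infty$.

{\it Case 2: $\Lambda=+\infty$.} Given $n\ge1$, take $x_0^2=1+2\epsilon\sqrt{nS_n}$. By the Cauchy--Schwarz inequality, \eqref{eq:W} and induction, $W_k\ge1$ for $k\le n$. So Lemma~\ref{lem:inst} gives $N_\Phi(\bar d_n,\epsilon)>n$ for $\bar d_n=x_0+\epsilon+1$. As $n\to\infty$, we have $\bar d_n\to\infty$, and $n/\bar d_n^{\,3}$ is asymptotic to a positive multiple of $(n/S_n^3)^{1/4}$. Hence $U=+\infty$.

{\it Case 3: $1/16\le\Lambda<+\infty$.} Then $S_k\to\infty$. Fix $\lambda>\Lambda$ and a corresponding $\beta$. Given $n\ge1$, put
$$
D=\frac{S_n}{\sigma(\lambda)},\qquad x_0^2=D^2+2\lambda\beta S_n+\lambda\beta^2+D+\frac{S_n}2+1 .
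$$
Thus $R_D$ is defined on $[0,S_n]$, where $R_D\le D+S_n/2$. We claim that $W_k\ge(R_D(S_k)+1/2)^2$ for $k\le n$. Suppose that this holds for the indices $j<k$. By \eqref{eq:W}, Lemma~\ref{lem:spiral} and $h_j<1$, we have $x_j\ge R_D(S_j)+1/2\ge R_D(S)$ for $S\in[S_j,S_{j+1}]$. Lemma~\ref{lem:avg} and \eqref{eq:spiral} now give
$$
W_k\ge x_0^2+\int_0^{S_k}R_D(u)\,du-\lambda(S_k+\beta)^2\ge R_D(S_k)^2+D+\frac{S_n}2+1\ge\Big(R_D(S_k)+\frac12\Big)^2,
$$
which proves the claim.

By \eqref{eq:W} and Lemma~\ref{lem:inst}, $N_\Phi(\bar d_n,\epsilon)>n$ for $\bar d_n=x_0+\epsilon+1$. Since $\bar d_n/S_n\to1/\sigma(\lambda)$,
$$
U\ge\limsup_{n\to\infty}\frac{\epsilon^2n}{\bar d_n^{\,3}}=\frac{\Lambda^2\sigma(\lambda)^3}3 .
$$
Let $\lambda\downarrow\Lambda$. If $\Lambda>1/16$, the right side tends to $c(\Lambda)\ge c_*$. If $\Lambda=1/16$, it tends to $+\infty$.
\end{proof}

The same argument locates the least damping that works.

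\begin{corollary}
Let $\Phi$ be Strategy~\ref{st:cube} and let $\epsilon>0$. Then $N_\Phi(\bar d,\epsilon)$ is finite for every $\bar d$ if and only if $\lambda>1/16$.
\end{corollary}
\begin{proof}
For $\lambda>1/16$, use Theorem~\ref{th:upper} and Remark~\ref{rem:large}. For $\lambda\le1/16$, we have $t_j\ge a_j:=\epsilon\,(1+3\epsilon^2(j+1)/16)^{-1/3}$, so $h_j\ge\tanh^2a_j\ge a_j^2-a_j^4$. The series $\sum_ja_j^4$ converges. Comparing $\sum_{j<k}a_j^2$ with an integral, we get $S_k\ge16(3\epsilon^2k/16)^{1/3}-C$ for a constant $C$. This is \eqref{eq:hyp} with $1/16$ in place of $\lambda$, and Lemma~\ref{lem:avg} applies.
\end{proof}

\section{Examples}\label{sec:ex}
We spell out the results in two settings that appear in the experiments of \cite{FLP}.

\begin{example}[Positive definite matrices]
Let $\M$ be the cone of positive definite $n\times n$ matrices, $n\ge2$, with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. This is a Hadamard manifold with curvature at least $-1/2$. The matrices $\operatorname{diag}(Y,I_{n-2})$ with $\det Y=1$ form a totally geodesic plane of curvature $-1/2$. The positive root of $x=2\tanh x$ is $1.915\ldots$. By Theorem~\ref{th:interval}, the classical step $t_k=\rho_k$ is therefore guaranteed to work exactly up to the initial distance $\sqrt2\cdot1.915\ldots=2.708\ldots$. In contrast, the optimal cube-root step
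$$
t_k=\rho_k\Big(1+(3.33\ldots)\sum_{j\le k}\rho_j^2\Big)^{-1/3}
$$
works from every starting point, with $\sum_k\rho_k^2\le d_0^2(5+0.86\,d_0)$.
\end{example}

\begin{example}[Convex feasibility]
Let $f_1,\ldots,f_m$ be convex and Lipschitz continuous with constant $\tau$. Suppose that, for a known $\delta>0$, some point satisfies $f_i\le-\delta$ for all $i$. Then $f=\max\{f_1,\ldots,f_m,-\delta\}$ has $f^*=-\delta$, and every iterate that violates a constraint $f_i\le0$ has $\rho_k>\delta/\tau$. Under Strategy~\ref{st:cube} with $\lambda=\lambda_*$, at most $(\tau d_0/\delta)^2(5+c_*\sqrt{|\kappa|}\,d_0)$ iterates of the entire run are infeasible. The method needs no estimate of where the feasible set lies.
\end{example}

\section{Conclusion}\label{sec:con}
In negative curvature, Polyak's step-size needs either a bound on the initial distance or a record of the past. One running sum is a sufficient record, and the best Polyak-type strategy that ignores the initial distance pays the asymptotic factor $1.81\ldots$ for doing so.

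The scope of the exact constants should be kept in mind. They concern the test $\rho_k<\epsilon$ and the strategies of Definition~\ref{def}, and the lower bound uses hyperbolic spaces whose dimension grows with the number of iterations. For the gap bound \eqref{eq:gap} we claim only the optimal order, which follows from \cite{Cris,Wu}. We do not know whether the factor can be reduced in a fixed dimension, or by rules that use past function values and subgradient norms separately.

\end{document}
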